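# Attaining the $\ell_1$-optimization weak threshold on every support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak threshold of $\ell_1$-minimization concerns one support and one sign pattern. The sectional threshold concerns one support and all sign patterns, and the strong threshold concerns all of both. We study the missing case of all supports and most sign patterns: an adversary sees the Gaussian measurement matrix and chooses a sparse vector, whose signs are then randomized. We prove that the threshold is exactly the weak one. Moreover, no support does better or worse than a fixed one, up to a relative error $O(k^{-1/4})$ in the number of measurements. This holds whenever the sparsity $k$ tends to infinity, however slowly. In the linear regime we also determine which sign distributions have this effect. They are exactly those with $\|E\sigma\sigma^T\|=o(n)$. Finally, we obtain the corresponding threshold for non-negative vectors.

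**Index Terms:** $\ell_1$-minimization; weak, sectional, strong threshold; random signs.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. The standard way to find a $k$-sparse solution of $Ax=y$ is to solve
$$\min \|x\|_1\quad\text{subject to}\quad Ax=y. \tag{1}$$
We call $x$ *recovered* if it is the unique solution of (1) for $y=Ax$. If $x$ has support $S$ and signs $\sigma\in\{\pm1\}^S$, this happens exactly when [8, Ch. 4]
$$\sigma^Tw_S<\|w_{S^c}\|_1\quad\text{for all } w\in\ker A\setminus\{0\}. \tag{2}$$
In particular, a recovered vector stays recovered when some of its entries are set to zero.

In the linear regime $m=\lfloor\alpha n\rfloor$, $k=\lfloor\beta n\rfloor$, recovery succeeds for small $\beta>0$ [4, 5]. Donoho [5] distinguished three critical values of $\beta$:

- the *weak* threshold $\beta_w$, for a fixed $S$ and a fixed $\sigma$;
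- the *sectional* threshold $\beta_{sec}$, for a fixed $S$ and all $\sigma$;
- the *strong* threshold $\beta_{str}$, for all $S$ and all $\sigma$.

Stojnic [18] improved the lower bounds on the last two by a lifted Gaussian comparison. The first will be our benchmark, so we recall it. For a standard normal $h$, put
$$D(\nu)=k(1+\nu^2)+(n-k)E(|h|-\nu)_+^2,\qquad m_w=\min_{\nu\ge0}D(\nu). \tag{3}$$
Then $m_w=n\,\alpha_w(k/n)$, where $\alpha_w$ is concave and strictly increasing. Its inverse is $\beta_w(\alpha)$.

**Theorem 1** (Weak threshold – fixed support [5, 16, 17]; see also [1]). *In the linear regime, a fixed vector with $k$ nonzero entries is recovered with probability tending to $1$ if $\beta<\beta_w(\alpha)$, and to $0$ if $\beta>\beta_w(\alpha)$.*

The sectional threshold measures the cost of letting an adversary choose the signs. We ask for the cost of letting an adversary choose the support. Let $\mu$ be a distribution on $\{\pm1\}^n$ that does not depend on $A$, let $\circ$ be the entrywise product, and set
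$$q_A(x)=\mu\{\sigma:\ \sigma\circ x\text{ is recovered}\}.$$
*Up to what sparsity is $q_A(x)$ close to $1$ for every $x$?* If $\mu$ is a point mass, the answer is $\beta_{str}$. If $\mu$ is uniform, $q_A(x)$ is the fraction of sign patterns recovered on the support of $x$.

One might expect a fourth curve. The failure exponent of a fixed vector vanishes at $\beta_w$ [19], so a direct union bound over supports cannot reach $\beta_w$.

For other matrices the support can matter greatly. Keep each row of a Walsh–Hadamard matrix with probability $\alpha<1$, and let $S$ be a subgroup of large constant index. With high probability some coset of its annihilator is not sampled at all, as in the comb example of [3]. A null vector is then supported on $S$, and no sign pattern on $S$ is recovered.

We show that for Gaussian matrices there is no fourth curve:

$$\boxed{\text{With independent random signs, all supports simultaneously have the threshold }\beta_w.}$$

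When $k\to\infty$ and $n/k\to\infty$, the critical number of measurements on every support is $(2+o(1))k\log(n/k)$. The bound of Donoho and Tanner for all supports and all signs has the constant $2e$ [7].

Random signs have a long history in this subject. Candès and Romberg [2] and Tropp [22] use them to control the least-squares dual certificate, at the cost of a logarithmic factor. Closest to our setting are Krahmer and Ward [12] and Oymak, Recht and Soltanolkotabi [15]. They show that a restricted isometry with random column signs embeds a given set as a Gaussian matrix does, up to constant or logarithmic factors. The weak curve has also been obtained for typical signals and certain fixed structured matrices [25]. To our knowledge, no sharp threshold valid on all supports was known for random signs, and the best available guarantee in the linear regime was the strong threshold itself.

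Our proof rests on the fact that the optimizers belonging to different sign patterns point in many different directions. A small change of $A$ therefore cannot affect many of them. Subag [20] and Huang and Sellke [11] use many nearly orthogonal optimizers in a similar way to strengthen concentration in spin glasses. Here we control primal and dual optimizers together, which gives both sides of the transition.

The paper is organized as follows. Section 2 proves the main result. Section 3 characterizes the sign distributions for which it holds. Section 4 treats non-negative vectors, and Section 5 concludes.

## 2 Weak threshold on every support

Fix $a\in(0,1)$ and assume $k\le(1-a)n$. In this section the positive constants $c,C,c_i,C_i$ depend only on $a$, and $k$ is larger than such a constant. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use three standard facts [13, 14].

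- **(F1)** A $1$-Lipschitz function $\phi$ of a standard normal vector has variance at most $1$, and $P(|\phi-E\phi|>t)\le2e^{-t^2/2}$. The vector lies within distance $R$ of any given set of measure at least $1/2$ with probability at least $1-e^{-R^2/2}$.
- **(F2)** Under Haar measure on $SO(k)$, $\operatorname{Var}\phi\le (C/k)E\|\nabla\phi\|_F^2$. If $\phi$ is $1$-Lipschitz for $\|\cdot\|_F$, then $P(\phi>E\phi+t)\le e^{-ckt^2}$.
- **(F3)** (Talagrand) A convex $1$-Lipschitz function of independent uniform signs deviates from its median by $t$ or more with probability at most $4e^{-t^2/16}$.

Let $\omega=\log(en/k)$ and let $\nu_*$ be the minimizer in (3). Then
$$ck\omega\le k\nu_*^2\le\min(m_w-k,\ n-m_w),\qquad m_w\le2k\omega. \tag{4}$$
Indeed, $D'(\nu_*)=0$ reads $\nu_*/E(|h|-\nu_*)_+=(n-k)/k\ge an/k$. As a function of $\nu_*$, the left side increases from $0$ to $\infty$, and its logarithm is asymptotic to $\nu_*^2/2$. This gives the first inequality. The second follows from $D(\nu_*)\ge k+k\nu_*^2$ and from strong convexity, which gives $n=D(0)\ge m_w+k\nu_*^2$. For the last, take $\nu^2=2\log(n/k)$ and use $E(|h|-\nu)_+^2\le e^{-\nu^2/2}$.

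Let $0<\Delta\le1/2$. We treat two cases in parallel:
$$(+)\quad m=\lceil(1+\Delta)m_w\rceil,\ \ \theta=1-\Delta/4;\qquad\qquad(-)\quad m=\lfloor(1-\Delta)m_w\rfloor,\ \ \theta=1.$$
In both cases $ck\omega\le m\le Ck\omega$.

### 2.1 A regularized problem

Fix a set $S$ of size $k$ and numbers $b,K>0$. For $u\in\mathbb R^n$ define
$$f_u(w)=u^Tw-b\|w_{S^c}\|_1,\qquad M_Aw=\Big(w,\ \tfrac{K}{\sqrt m}Aw\Big),\qquad \xi_A(u)=\max_{\|M_Aw\|_2\le1}f_u(w). \tag{5}$$
For large $K$ this approximates the maximum of $f_u$ over the unit ball of $\ker A$. The function $\xi_A$ is convex and $1$-Lipschitz in $u$. Let $w(u)$ be the unique maximizer of $f_u(w)-\frac12\|M_Aw\|_2^2$, and write
$$p(u)=M_Aw(u)=(w(u),r(u)).$$

**Lemma 1.** *The map $p$ is odd and $1$-Lipschitz. For every $m\times n$ matrix $H$,*
$$|\xi_{A+H}(u)-\xi_A(u)|\le\frac K{\sqrt m}\max\big(\|Hw(u)\|_2,\ \|H^Tr(u)\|_2\big).$$
*Consequently, for random $u$,*
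$$E_u\big(\xi_{A+H}(u)-\xi_A(u)\big)^2\le\frac{2K^2}{m}\,\|H\|_F^2\ \big\|E_u\,p(u)p(u)^T\big\|. \tag{6}$$

*Proof.* Oddness follows from $f_{-u}(-w)=f_u(w)$. The function $f_u$ is positively homogeneous and superadditive. Comparing $w=w(u)$ with its multiples, and with $w+tv$ as $t\downarrow0$, gives
$$f_u(w)=\|p\|_2^2,\qquad f_u(v)\le p^TM_Av\quad\text{for all }v. \tag{7}$$
Hence $\xi_A(u)=\|p\|_2$. If $w',p'$ belong to $u'$, then (7) gives
$$\|p-p'\|_2^2\le f_u(w)-f_u(w')+f_{u'}(w')-f_{u'}(w)=(u-u')^T(w-w')\le\|u-u'\|_2\|p-p'\|_2.$$
So $p$ is $1$-Lipschitz.

Put $\epsilon=K\|Hw\|_2/\sqrt m$. If $p\neq0$, a multiple of $w$ is feasible for $A+H$ and shows that
$$\xi_{A+H}(u)\ge\frac{\|p\|_2^2}{\|p\|_2+\epsilon}\ge\xi_A(u)-\epsilon.$$
If $p=0$ this lower bound is trivial. In the other direction, let $\|M_{A+H}v\|_2\le1$. By (7),
$$f_u(v)\le p^TM_{A+H}v-\tfrac K{\sqrt m}r^THv\le\xi_A(u)+\tfrac K{\sqrt m}\|H^Tr\|_2.$$
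Finally, $E\|Hw\|_2^2\le\|H\|_F^2\|Eww^T\|$, and similarly for $r$. This gives (6). ∎

The right side of (6) involves only the optimizers of the unperturbed matrix. For the rest of Section 2 we take $b=\theta$, and we regard vectors in $\mathbb R^S$ as vectors in $\mathbb R^n$ that vanish off $S$.

### 2.2 Bounding $\xi_A$ for fixed support and signs

This step follows the method of [16, 17].

**Theorem 2** (Gordon [10]; in this form [21]). *Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact, let $\psi$ be continuous, and let $g\in\mathbb R^m$, $h\in\mathbb R^n$ be independent standard normal vectors. For all $t$,*
$$P\Big(\min_{w\in X}\max_{y\in Y}\ [y^TAw+\psi(w,y)]<t\Big)\le2P\Big(\min_{w\in X}\max_{y\in Y}\ [\|w\|_2g^Ty+\|y\|_2h^Tw+\psi(w,y)]\le t\Big).$$

**Lemma 2.** *Fix $S$ and $\sigma\in\{\pm1\}^S$. With probability at least $1-Ce^{-c\Delta^2m}$,*
$$\xi_A(\sigma)\le C_1\sqrt k/K\ \text{ in case }(+),\qquad\quad \xi_A(\sigma)\ge c_1\Delta\sqrt k\ \text{ in case }(-).$$

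*Proof.* Let $F=\{z:z_S=\sigma,\ \|z_{S^c}\|_\infty\le\theta\}$, so that $f_\sigma(w)=\min_{z\in F}z^Tw$. Let $d(\nu)=\operatorname{dist}(h,\nu F)$. This is convex in $\nu\ge0$ and $1$-Lipschitz in $h$, and
$$Ed(\nu)^2=k(1+\nu^2)+(n-k)E(|h_1|-\theta\nu)_+^2.$$

*Case $(+)$.* Take $\nu=\nu_*/\theta$. Then $Ed(\nu)^2\le m_w/\theta^2\le m/(1+\Delta/4)$. Apply Theorem 2 on the two unit spheres with $\psi=-\nu f_\sigma(w)$. The auxiliary value is at least $\|g\|_2-d(\nu)$, which is positive with the stated probability by (F1). So with that probability
$$\nu f_\sigma(w)\le\|Aw\|_2\ \text{ for all }w,\qquad\text{and hence}\qquad\xi_A(\sigma)\le\frac{\sqrt m}{\nu K}. \tag{8}$$
By (4), $\sqrt m/\nu\le C_1\sqrt k$.

*Case $(-)$.* We first show that, for $t>0$,
$$P\Big(\inf_{\nu\ge0}d(\nu)<\sqrt{m_w}-6t\Big)\le Ce^{-ct^2}. \tag{9}$$
(A related estimate appears in [9].) Let $[\nu_-,\nu_+]$ be the set of $\nu\ge0$ with $\sqrt{D(\nu)}\le\sqrt{m_w}+3t$, and let $\nu_0$ be its midpoint. By (F1) we may assume $|d-\sqrt D|\le t$ at the four points $\nu_-,\nu_+,\nu_0,\nu_*$. Then $d(\nu_+)>d(\nu_*)$, and also $d(\nu_-)>d(\nu_*)$ unless $\nu_-=0$. So $d$ attains its minimum on $[\nu_-,\nu_+]$. On that interval, convexity gives $d\le\sqrt{m_w}+4t$ and
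$$d(\nu)\ge2d(\nu_0)-d(2\nu_0-\nu)\ge\sqrt{m_w}-6t.$$
This proves (9).

By the minimax theorem,
$$\xi_A(\sigma)\ge\max_{Aw=0,\ \|w\|_2\le1}f_\sigma(w)=\inf_y\max_{\|w\|_2\le1}\big[y^TAw+f_\sigma(w)\big].$$
Apply Theorem 2 to $A^T$, with $y$ in a ball whose radius tends to infinity, and replace $h$ by $-h$. The auxiliary maximum equals $\sqrt k$ at $y=0$. Elsewhere it is at least $(d(\nu)-\|g\|_2)/\nu$, where $\nu=1/\|y\|_2$.

We have $\sqrt{m_w}-\sqrt m\ge\Delta\sqrt m/2$. Use (9) with $t=\Delta\sqrt m/28$, together with $d(\nu)\ge\nu\sqrt k-\|h_S\|_2$. With the stated probability, for all $\nu$,
$$d(\nu)-\|g\|_2\ge\max\big(\Delta\sqrt m/4,\ \nu\sqrt k-C\sqrt m\big).$$
Take the first term when $\nu\sqrt k\le2C\sqrt m$ and the second otherwise. The auxiliary value is then at least $c\Delta\sqrt k$. ∎

### 2.3 From $\xi_A$ to exact recovery

**Lemma 3.** *The following hold with probability at least $1-Ce^{-cm}$.*

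*(i) In case $(+)$, for all $w$ and all $S$ of size $k$,*
$$\|w\|_2\le C_2\big(\|w_{S^c}\|_1/\sqrt k+\|Aw\|_2/\sqrt m\big).$$

*(ii) In case $(-)$, every $e\in\mathbb R^m$ equals $Av$ for some $v$ with $\|v\|_1\le C_2\sqrt{k/m}\,\|e\|_2$.*

*Proof.* (i) We use only that $\min(m,n)-k\ge cm$ and $m\ge ck\omega$, both of which follow from (4). Let $s=\lceil c_0k\rceil$, with $c_0$ so small that $k+s\le\min(m,n)-cm/2$.

There are at most $e^{Cm}$ sets $T$ of size $k+s$. For a large constant $\Lambda$, they all satisfy $\|A_T\|\le\Lambda\sqrt m$, except with probability $e^{-m}$. A fixed unit vector has $\|Aw\|_2\le2\kappa\sqrt m$ with probability at most $(4\kappa)^m$. For a small constant $\kappa$, a union bound over $(\kappa/\Lambda)$-nets of the unit spheres of the spaces $\mathbb R^T$ costs
$$e^{Cm}(3\Lambda/\kappa)^{k+s}(4\kappa)^m\le e^{-m}.$$
Outside these events, $\|Aw\|_2\ge\kappa\sqrt m\|w\|_2$ for all $(k+s)$-sparse $w$.

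As in [4], split $S^c$ into blocks $T_0,T_1,\dots$ of size $s$, in decreasing order of $|w_i|$. Then
$$\sum_{j\ge1}\|w_{T_j}\|_2\le\frac{\|w_{S^c}\|_1}{\sqrt s},\qquad \kappa\|w_{S\cup T_0}\|_2\le\frac{\|Aw\|_2}{\sqrt m}+\Lambda\frac{\|w_{S^c}\|_1}{\sqrt s},$$
and (i) follows.

(ii) For $n\ge2m$ we use the $\ell_1$ quotient property ([24], [8, Ch. 11]). It states that, with probability at least $1-e^{-cm}$, every $e$ has a preimage with $\|v\|_1\le C\|e\|_2/\sqrt{\log(en/m)}$. By (4),
$$\log(en/m)\ge\max\big(1,\ \omega-\log(2\omega)\big)\ge cm/k,$$
which gives (ii).

For $n<2m$, (4) gives $m\le Ck$ and $n-m\ge cn$. The smallest singular value of $A$ is then at least $c\sqrt n$, except with probability $e^{-cn}$. The least-squares preimage satisfies $\|v\|_1\le\sqrt n\|v\|_2\le C\|e\|_2$. ∎

We now fix $K$ and a level $\eta$, and work on the event of Lemma 3.

In case $(+)$, take $K=32C_1C_2/\Delta$ and $\eta=\Delta\sqrt k/(32C_2)$. Suppose $\xi_A(\sigma)\le4\eta$. Let $w$ be a unit vector with $\sigma^Tw_S\ge\|w_{S^c}\|_1$, and put $t=\|Aw\|_2/\sqrt m$. Then
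$$8\eta(1-C_2t)\le\tfrac\Delta4\|w_{S^c}\|_1\le f_\sigma(w)\le4\eta(1+Kt).$$
So $t\ge1/(K+2C_2)$. In other words,
$$\|Aw\|_2\ge c\Delta\sqrt{m_w}\,\|w\|_2\quad\text{whenever}\quad\sigma^Tw_S\ge\|w_{S^c}\|_1. \tag{10}$$
This is a stable form of (2).

In case $(-)$, take $K=4C_2/(c_1\Delta)$ and $\eta=c_1\Delta\sqrt k/4$. Suppose $\xi_A(\sigma)>\eta$. A maximizer $w$ in (5) has $\|Aw\|_2\le\sqrt m/K$. So there is $v$ with $Av=Aw$ and $\|v\|_1\le\eta$. The null vector $w-v$ has $f_\sigma(w-v)\ge f_\sigma(w)-\|v\|_1>0$, and (2) fails.

In both cases $K\le C/\Delta$ and $\eta\ge c\Delta\sqrt k$, and we have the following.

| Case | Bound in Lemma 2 | On the event of Lemma 3 |
|---|---|---|
| $(+)$ | $\xi_A(\sigma)\le\eta$ | $\xi_A(\sigma)\le4\eta$ implies (10) |
| $(-)$ | $\xi_A(\sigma)\ge4\eta$ | $\xi_A(\sigma)>\eta$ implies that (2) fails |

### 2.4 Bounding $\xi_A$ on all supports

Let $\Sigma_S$ be the $k\times k$ matrix whose columns are independent copies of $\sigma_S$, where $\sigma\sim\mu$. Define
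$$\lambda=\max_{|S|=k}\frac1kE\|\Sigma_S\|^2 .$$
For uniform signs, $\lambda$ is at most an absolute constant. In general, the matrix Chernoff bound [23, Thm. 5.1.1] gives
$$1\le\lambda\le2\|E\sigma\sigma^T\|+\log k. \tag{11}$$
For $\tau\in\{\pm1\}^S$, let $\mu_{S,\tau}$ be the law of $\tau\circ\sigma_S$. The next lemma is the key step. It says that the optimizers are spread over many directions, with a bound that does not depend on $m$, $n$ or $K$.

**Lemma 4.** *For fixed $S$ and $\tau$, we have $E_A\big\|E_{\sigma\sim\mu_{S,\tau}}\,p(\sigma)p(\sigma)^T\big\|\le C\lambda$.*

*Proof.* Let $O$ be Haar distributed on $SO(k)$. Replacing the columns $A_S$ by $A_SO$ does not change the law of $A$. It replaces $p(\sigma)$ by $Qp(O\sigma)$, where $Q$ is orthogonal and does not depend on $\sigma$. So it suffices to fix $A$ and bound $E_O\|E_\sigma\, p(O\sigma)p(O\sigma)^T\|$.

We use only that $p$ is odd and $1$-Lipschitz on $\mathbb R^S$. After convolving with an even kernel and passing to the limit, we may assume that $p$ is smooth.

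Let $\Sigma$ have independent columns $\sigma^1,\dots,\sigma^k\sim\mu_{S,\tau}$, so that $E\|\Sigma\|^2\le k\lambda$. Let $W$ have columns $p(O\sigma^j)$. By Jensen's inequality, the quantity to be bounded is at most $E\|W\|^2/k$. It therefore suffices to show that $E_O\|W\|^2\le C\|\Sigma\|^2$ for fixed $\Sigma$.

Fix a unit vector $v\in\mathbb R^k$ and put
$$X(O)=Wv=\sum_jv_j\,p(O\sigma^j).$$
Each $O\sigma^j$ is uniform on a sphere and $p$ is odd, so $EX=0$. The $i$-th coordinate of $X$ has gradient $\sum_jv_j\nabla p_i(O\sigma^j)(\sigma^j)^T$. Therefore
$$\sum_i\|\nabla X_i\|_F^2\le\|\Sigma\|^2\sum_jv_j^2\sum_i\|\nabla p_i(O\sigma^j)\|_2^2\le k\|\Sigma\|^2.$$
The last step holds because the Jacobian of $p$ has $k$ columns and operator norm at most $1$. By (F2), $E\|X\|_2^2\le C\|\Sigma\|^2$.

Moreover,
$$\|X(O)-X(O')\|_2\le\|(O-O')\Sigma\|_F\le\|\Sigma\|\,\|O-O'\|_F.$$
Using (F2) again, $P\big(\|X\|_2>C\|\Sigma\|(1+t)\big)\le e^{-kt^2}$. A union bound over a $\frac12$-net of at most $5^k$ vectors $v$ gives $E_O\|W\|^2\le C\|\Sigma\|^2$. ∎

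We can now state and prove the main result.

**Theorem 3** (Weak threshold – every support). *Let $k\le(1-a)n$ and $0<\Delta\le1/2$. Let $\mu$ be any distribution on $\{\pm1\}^n$. With probability at least $1-Ce^{-cm_w}$ over $A$, the following holds simultaneously for all $x$ with exactly $k$ nonzero entries.*

1. *If $m\ge(1+\Delta)m_w$, then $q_A(x)\ge1-C\lambda/(\Delta^4k)$. The same bound holds for the $\mu$-probability that the signs of $\sigma\circ x$ satisfy (10).*
2. *If $m\le(1-\Delta)m_w$, then $q_A(x)\le C\lambda/(\Delta^4k)$.*

*If $\mu$ is uniform and $\Delta\ge Ck^{-1/4}$, then $C\lambda/(\Delta^4k)$ can be replaced by $4e^{-c\Delta^2k}$ in both parts.*

*Proof.* For bounded $k$ the statement is vacuous once $C$ is large. Adding rows preserves (2) and (10). So it suffices to treat the cases $(+)$ and $(-)$.

For each pair $(S,\tau)$, let $\mathcal G_{S,\tau}$ be the set of matrices $A_0$ with the following two properties, where $\sigma\sim\mu_{S,\tau}$:

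- the optimizers for $A_0$ satisfy $\|E_\sigma\,p(\sigma)p(\sigma)^T\|\le C\lambda$;
- $\xi_{A_0}(\sigma)$ violates the bound in Lemma 2 with probability at most $Ce^{-c\Delta^2m}$ over $\sigma$.

By Lemmas 2 and 4 and Markov's inequality, $\mathcal G_{S,\tau}$ has Gaussian measure at least $1/2$ for a suitable $C$.

There are at most $e^{k\omega+k}$ pairs. Take $R^2=2(k\omega+k+m)\le Cm$. By (F1), with probability at least $1-e^{-m}$, the matrix $A$ is within Frobenius distance $R$ of every $\mathcal G_{S,\tau}$. Assume this and the event of Lemma 3.

Let $x$ have support $S$ and signs $\tau$. Choose $A_0\in\mathcal G_{S,\tau}$ with $\|A-A_0\|_F\le2R$. Applying (6) at $A_0$ gives
$$E_\sigma\big(\xi_A(\sigma)-\xi_{A_0}(\sigma)\big)^2\le CK^2\lambda.$$
So $|\xi_A-\xi_{A_0}|>\eta$ has probability at most $CK^2\lambda/\eta^2\le C\lambda/(\Delta^4k)$. The term $e^{-c\Delta^2m}$ is also at most $C\lambda/(\Delta^4k)$. Outside a set of signs of probability $C\lambda/(\Delta^4k)$, we therefore have $\xi_A(\sigma)\le2\eta$ in case $(+)$ and $\xi_A(\sigma)\ge3\eta$ in case $(-)$. Section 2.3 now gives parts 1 and 2.

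If $\mu$ is uniform and $\Delta\ge Ck^{-1/4}$, the exceptional probability is below $1/2$. The median of $\xi_A$ is then at most $2\eta$ in case $(+)$ and at least $3\eta$ in case $(-)$. Apply (F3) with $t=2\eta$. ∎

**Corollary 1** (Independent signs). *Let $\mu$ be uniform.*

*(a) Let $m=\lfloor\alpha n\rfloor$ with $0<\alpha<1$, and let $Cn^{3/4}\le t\le cn$, where the constants depend on $\alpha$. The following holds with probability at least $1-Ce^{-cn}$. On every support of size at most $\beta_wn-t$, all but a fraction $4e^{-ct^2/n}$ of the sign patterns are recovered. On every support of size at least $\beta_wn+t$, at most that fraction is recovered.*

*(b) Let $k\to\infty$ and $n/k\to\infty$, and fix $\epsilon>0$. Let $x$ range over vectors with exactly $k$ nonzero entries. If $m\ge(2+\epsilon)k\log(n/k)$, then $\min_xq_A(x)\to1$ in probability. If $m\le(2-\epsilon)k\log(n/k)$, then $\max_xq_A(x)\to0$ in probability.*

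*Proof.* (a) The slope of $\alpha_w$ is bounded below near $\beta_w$. Apply Theorem 3 with $k=\lfloor\beta_wn-t\rfloor$ and $k=\lceil\beta_wn+t\rceil$, and $\Delta=ct/n$. Other support sizes follow from the monotonicity noted after (2).

(b) The proof of (4) shows that $m_w=(2+o(1))k\log(n/k)$. ∎

Table 1 compares the resulting threshold with the bounds of [18].

**Table 1.** Values of $\beta=k/n$.

| $\alpha$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| All supports, all signs (lower bound [18]) | 0.0049 | 0.0215 | 0.0464 | 0.0829 | 0.1443 |
| Fixed support, all signs (lower bound [18]) | 0.0115 | 0.0491 | 0.1045 | 0.1832 | 0.3113 |
| All supports, most signs (Corollary 1) | 0.019 | 0.087 | 0.193 | 0.349 | 0.610 |

## 3 Which sign distributions attain the weak threshold

Fix $\alpha\in(0,1)$, let $m=\lfloor\alpha n\rfloor$, and let $\mu=(\mu_n)$ be a sequence of sign distributions. Define $\beta_\mu$ as the supremum of all $\beta$ for which
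$$\min\{q_A(x):x\text{ is }\beta n\text{-sparse}\}\to1\quad\text{in probability}.$$
Theorem 1 gives $\beta_\mu\le\beta_w$. Theorem 3 and (11) give equality when $\|E\sigma\sigma^T\|=o(n)$. We now show that this condition is necessary.

### 3.1 Constructing a bad support

Suppose $\|E\sigma\sigma^T\|\ge\rho n$ along a subsequence, for some $\rho>0$. Two independent samples then satisfy
$$E(\sigma^T\sigma')^2=\|E\sigma\sigma^T\|_F^2\ge\rho^2n^2.$$
So there is $\tau\in\{\pm1\}^n$ with $E(\sigma^T\tau)^2\ge\rho^2n^2$. The set $B=\{\sigma:|\sigma^T\tau|\ge\rho n/2\}$ has $\mu(B)\ge3\rho^2/4$.

Recovery depends only on $\ker A$. We realize this subspace as the span of a standard normal vector $g\in\mathbb R^n$ and the rows of an independent $(n-m-1)\times n$ Gaussian matrix $A'$. Let $\beta\in[\beta_w/2,\beta_w)$ and $k=\lfloor\beta n\rfloor$. Take $S$ to be the positions of the $k$ largest values of $\tau_ig_i$.

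Fix $\sigma\in B$. The vector with entries $\zeta_i=\tau_ig_i1_{\{i\in S\}}$ is exchangeable. With probability tending to $1$, we have $\|g\|_2\le2\sqrt n$ and $\sum_i\zeta_i\ge c_0n$, where $c_0\in(0,1)$ depends only on $\alpha$. Given the unordered values of $\zeta$, the sum $\sigma_S^Tg_S=\sum_i\sigma_i\tau_i\zeta_i$ has mean $(\sigma^T\tau)\sum_i\zeta_i/n$ and variance at most $2\|\zeta\|_2^2$. Hence, with probability tending to $1$,
$$|\sigma_S^Tg_S|\ge c_0\rho n/4.$$
Condition on such a $g$.

Suppose the signs $\sigma_S$ are recovered on $S$. By linear programming duality there is $z\perp\ker A$ in the set $F=\{z:z_S=\sigma_S,\ \|z\|_\infty\le1\}$. This means $A'z=0$ and $g_{S^c}^Tz_{S^c}=-\sigma_S^Tg_S$. Put $e=g_{S^c}/\|g_{S^c}\|_2$ and $\gamma=c_0\rho/8$. Since $\|z\|_2\le\sqrt n$, the kernel of $A'$ meets
$$T=\{v\in\operatorname{cone}F:\ \|v\|_2=1,\ |e^Tv|\ge\gamma\}.$$

We show that this is unlikely. Let $h$ be a new standard normal vector, and let $\Pi$ be its projection onto $\operatorname{cone}F$. For $v\in T$,
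$$h^Tv\le\Pi^Tv\le|e^T\Pi|+\sqrt{1-\gamma^2}\,\|\Pi\|_2.$$
The function $e^T\Pi$ is $1$-Lipschitz in $h$ and changes sign when $h_{S^c}$ does. So it is bounded in probability. By (9), with probability tending to $1$,
$$\|\Pi\|_2^2=\|h\|_2^2-\inf_\nu d(\nu)^2\le(1-\alpha_w(\beta)+o(1))n.$$
Apply Theorem 2 to $\min_{v\in T}\|A'v\|_2$. It shows that $\ker A'$ misses $T$ with probability tending to $1$, provided that
$$(1-\gamma^2)(1-\alpha_w(\beta))<1-\alpha.$$
Since $\gamma$ does not depend on $\beta$, this holds for some $\beta<\beta_w$.

All these estimates are uniform in $\sigma\in B$. By Fubini's theorem and Markov's inequality, $q_A(1_S)\le1-\rho^2/2$ with probability tending to $1$ along the subsequence. Thus $\beta_\mu\le\beta<\beta_w$. We have proved the following.

**Theorem 4** (Sign distributions – exact criterion). *For every $\alpha\in(0,1)$ and every sequence of sign distributions,*
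$$\beta_\mu=\beta_w\quad\Longleftrightarrow\quad\|E\sigma\sigma^T\|=o(n).$$

**Remark.** Pairwise independent unbiased signs attain $\beta_w$. Fully independent signs with a common nonzero bias, however small, do not.

Very little randomness is needed to approach $\beta_w$. Let $\mu$ be uniform on $N$ orthogonal sign vectors, so that $\|E\sigma\sigma^T\|=n/N$. By Theorem 3, with high probability every $(\beta_w-\epsilon)n$-sparse vector is recovered after all but $C(\alpha)\epsilon^{-4}$ of these $N$ sign changes. This holds for each fixed $N$ and all large $n$.

## 4 Non-negative $x$

When $x$ is known to be non-negative, one adds the constraint $x\ge0$ to (1). A fixed vector is then recovered with probability tending to $1$ below the threshold $\beta_w^+(\alpha)$, and to $0$ above it [6, 16, 17]. Here $\beta_w^+$ is the inverse of
$$\alpha_w^+(\beta)=\min_{\nu\ge0}\big[\beta(1+\nu^2)+(1-\beta)E(h-\nu)_+^2\big].$$
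The vector has no signs to randomize, so we place them in the matrix. We use $A\operatorname{diag}(\sigma)$, with $\sigma$ uniform on $\{\pm1\}^n$. The signs outside the support now matter too, and Lemma 4 does not apply. A cruder bound is enough.

**Lemma 5.** *If $\phi:\{\pm1\}^n\to\mathbb R$ is odd and $1$-Lipschitz for the Euclidean distance, then $E\phi^2\le8\sqrt n$.*

*Proof.* Let $\delta(\sigma)$ be the Hamming distance from $\sigma$ to $\{\phi\le0\}$. It vanishes with probability at least $1/2$, and its variance is at most $n/4$ by the Efron–Stein inequality. So $E\delta\le\sqrt n$. Now use $\phi_+^2\le4\delta$ and $E\phi^2=2E\phi_+^2$. ∎

**Theorem 5** (Weak threshold, non-negative $x$ – every support). *Let $m=\lfloor\alpha n\rfloor$ with $0<\alpha<1$, and let $0<\beta<\beta_w^+(\alpha)$. There is $c>0$ such that the following holds with probability at least $1-e^{-cn}$ for large $n$. Every non-negative $\beta n$-sparse vector is recovered with the matrix $A\operatorname{diag}(\sigma)$, for all but a fraction $e^{-cn}$ of the sign vectors $\sigma$. No $\beta>\beta_w^+(\alpha)$ has this property.*

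*Proof.* The last statement follows from the fixed-vector result. For the first, let $k=\lfloor\beta n\rfloor$, and let constants depend on $\alpha$ and $\beta$. By monotonicity it suffices to treat supports of size $k$. Choose $\nu>0$, $\theta\in(0,1)$ and $L\ge1$ such that
$$\beta(1+\nu^2)+(1-\beta)\big[E(h-\theta\nu)_+^2+E(h-L\nu)_+^2\big]<\alpha. \tag{12}$$
In (5), take $b=(L+\theta)/2$ and $u=u(\sigma)$, where
$$u_S=\sigma_S,\qquad u_{S^c}=-\tfrac{L-\theta}2\,\sigma_{S^c}.$$
Then $f_u(w)=\min_{z\in F}z^Tw$, where
$$F=\{z:\ z_S=\sigma_S,\ \ -L\le\sigma_iz_i\le\theta\text{ for }i\notin S\}.$$

Suppose recovery on $S$ fails. Then there is a unit vector $w\in\ker A$ with $\sigma_iw_i\le0$ off $S$ and $\sigma^Tw\ge0$. Since $\beta<\alpha$, the proof of Lemma 3(i) applies. On its event,
$$\xi_A(u)\ge f_u(w)\ge(1-\theta)\|w_{S^c}\|_1\ge(1-\theta)\sqrt k/C_2=:4\eta.$$

The left side of (12) is the limit of $E\operatorname{dist}(h,\nu F)^2/n$. So the argument for (8) gives $\xi_A(u)\le\sqrt m/(\nu K)$ for fixed $S$ and $\sigma$, with probability tending to $1$. Choose a constant $K$ for which this bound is at most $\eta$.

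Let $\mathcal G_S$ be the set of $A_0$ such that $\xi_{A_0}(u(\sigma))\le\eta$ for at least $3/4$ of all $\sigma$. It has measure at least $1/2$ for large $n$. By (F1), with probability at least $1-e^{-n}$, the matrix $A$ is within Frobenius distance $2\sqrt n$ of every $\mathcal G_S$.

For any $A_0$, the map $\sigma\mapsto p(u(\sigma))$ is odd and $L$-Lipschitz. Lemma 5 therefore gives $\|E_\sigma\, pp^T\|\le8L^2\sqrt n$. For $A_0\in\mathcal G_S$ with $\|A-A_0\|_F\le3\sqrt n$, inequality (6) yields
$$E_\sigma(\xi_A-\xi_{A_0})^2\le C\sqrt n=o(\eta^2).$$
So for every $S$ the median of $\xi_A(u(\sigma))$ is at most $2\eta$. This function of $\sigma$ is convex and $L$-Lipschitz. By (F3), it reaches $4\eta$ with probability at most $e^{-cn}$. ∎

## 5 Conclusion

For a Gaussian matrix, an adversary who controls the support and the magnitudes of a sparse vector cannot move the threshold of $\ell_1$-minimization, as long as the signs are random. In the linear regime, the exact requirement is that two independent sign vectors be nearly orthogonal.

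Two questions remain open. First, we locate the transition on every support to within $O(n^{3/4})$, whereas a fixed support has a window of width $O(\sqrt n)$ [1]. We do not know whether the exponent $3/4$ can be lowered to $1/2$. Second, for biased signs we have shown that $\beta_\mu<\beta_w$, but we have not computed $\beta_\mu$.
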